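# A Derivative-Free Analysis of Label Information in Open-World Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-world semi-supervised learning, labels from known classes are used to cluster data that also contain novel classes. Sun, Shi and Li quantified the effect of these labels by a first-order formula for a K-means measure, proved by differentiating the leading eigenpairs of a graph one at a time. This paper gives a shorter proof that differentiates no eigenvalue, eigenvector or projector. We keep the discarded eigenspace fixed while labels are added, and bound the resulting error by a three-term identity. The only perturbation result taken as known is Weyl's inequality. The proof recovers the full theorem, allows repeated leading eigenvalues, and shows how the remainder depends on the spectrum.

## 1 Introduction

A learner in the open world has labels for some classes and must also organize samples from classes it has never been told about [1]. Sun, Shi and Li [10] model this task by an augmentation graph, in which labeling a class adds a rank-one matrix to the adjacency matrix. Their main result [10, Theorem 4.2] gives the resulting change in clustering quality to first order.

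**Motivation.** The formula involves the leading eigenvectors only through their span and a low-rank approximation. Its proof [10, Appendix C.6] works at a finer level. It differentiates each leading eigenvalue and rank-one projector, pairs terms in double sums to cancel denominators $\lambda_j-\lambda_i$, expands the remaining denominators in geometric series, and reassembles the sums into traces. We ask: *can the formula be obtained without taking the leading eigenspace apart?*

**Theoretical significance.** It can, if one studies what the low-rank approximation discards. Let $M$ be the normalized adjacency matrix after labeling. Let $Q$ and $Q'$ project onto the discarded eigenspaces before and after labeling, and put $W=Q-Q'$. Then

$$QMQ-Q'MQ'=WMQ'+Q'MW+WMW.$$

The terms linear in $W$ involve only the discarded eigenvalues of $M$, and the last term is quadratic in $W$. These are the two kinds of error that the theorem allows. We may therefore replace the low-rank approximation $M-Q'MQ'$ by $M-QMQ$, which is *linear* in $M$, and read off the formula.

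**Practical significance.** The original computation, as written, needs the leading eigenvalues to be simple. This fails for every disconnected graph, where the eigenvalue $1$ is repeated. Our proof needs only a gap between the retained and discarded eigenvalues. Its constants have no explicit dependence on the number of vertices.

## 2 Problem Setup

We work in the setting of [10].

**Data setup.** There are $N$ augmented samples, divided into ground-truth classes, known and novel, by a partition $\Pi$. A natural sample $\bar x$ produces the augmentation $x$ with probability $\mathcal T(x\mid\bar x)$. Natural samples have distribution $\mathcal P$. As in [10, Theorem 4.2], one class is labeled, and its labeled samples have distribution $\mathcal P_l$.

**Learning target.** A representation is a matrix $Z\in\mathbb R^{N\times k}$, with $1\le k<N$ and rows $z_i^\top$. Let $\mu_\pi$ be the mean feature of class $\pi$ and $\mu_\Pi$ the overall mean. The K-means measure, for which smaller is better, is

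$$\mathcal M_{kms}(Z)=\frac{\mathcal M_{\rm intra}(Z)}{\mathcal M_{\rm inter}(Z)}
=\frac{\sum_{\pi\in\Pi}\sum_{i\in\pi}\|z_i-\mu_\pi\|^2}{\sum_{\pi\in\Pi}|\pi|\,\|\mu_\pi-\mu_\Pi\|^2}.$$

**Theoretical analysis goal.** Let $Z(\delta)$ be the representation learned when the labels have weight $\delta$. We want to estimate the improvement

$$\Delta_{kms}(\delta)=\mathcal M_{kms}(Z(0))-\mathcal M_{kms}(Z(\delta)).$$

## 3 A Spectral Approach with a Fixed Subspace

Matrix norms, including those implicit in $O(\cdot)$, are operator norms. For a positive semidefinite matrix $X$, we write $X_k$ for its spectral decomposition truncated to the $k$ largest eigenvalues.

### 3.1 A Graph-Theoretic Formulation

For a weight $\eta_u>0$, the unlabeled adjacency matrix $A$ and the vector $\ell$ of connections to the labeled data are

$$A_{xx'}=\eta_u\,\mathbb E_{\bar x\sim\mathcal P}\,\mathcal T(x\mid\bar x)\mathcal T(x'\mid\bar x),\qquad
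\ell_x=\mathbb E_{\bar x\sim\mathcal P_l}\,\mathcal T(x\mid\bar x).$$

Thus $A$ is positive semidefinite with nonnegative entries, and $\ell$ is a probability vector. Following [10, Appendix C.4], we take $A$ to have unit row sums. Appendix C below treats general degrees.

Labeling changes $A$ to $A+\delta\ell\ell^\top$, whose degree matrix is $I+\delta L$ with $L=\operatorname{diag}(\ell)$. The normalized adjacency matrix is

$$M=S(A+\delta\ell\ell^\top)S,\qquad S=(I+\delta L)^{-1/2}.$$

Both $A$ and $M$ are positive semidefinite and similar to stochastic matrices, so their eigenvalues lie in $[0,1]$. The representation studied in [10] is $Z(\delta)=SF$, where $FF^\top=M_k$. We need only its Gram matrix

$$K(\delta)=Z(\delta)Z(\delta)^\top=SM_kS,\qquad K(0)=A_k. \tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A$, and set

$$\gamma=\lambda_k-\lambda_{k+1},\qquad \mathcal G_k=\lambda_k/\lambda_{k+1},$$

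with $\mathcal G_k=\infty$ allowed. We assume $\gamma>0$ and $\mathcal M_{\rm inter}(Z(0))>0$. Both conditions are implicit in [10], whose proof divides by these quantities. Let $P$ be the orthogonal projector onto the top-$k$ eigenspace of $A$, and let $Q=I-P$. In the notation of [10],

$$P=V_k^{(u)}V_k^{(u)\top},\qquad Q=V_\varnothing^{(u)}V_\varnothing^{(u)\top},\qquad A_k=\tilde A_k^{(u)}.$$

### 3.2 Truncation with a Fixed Subspace

All the spectral work is in the following lemma.

**Lemma 3.1.** *Let $A$ and $M$ be any symmetric matrices with eigenvalues in $[0,1]$. Define $\lambda_i$, $\gamma>0$ and $Q$ from $A$ as above, and let $\varepsilon=\|M-A\|$. Then*

$$\|M_k-(M-QMQ)\|\le\frac{8\varepsilon\lambda_{k+1}}{\gamma}+\frac{24\varepsilon^2}{\gamma^2}.$$

*Proof (sketch).* The matrix on the left is $QMQ-Q'MQ'$. Apply the identity from Section 1, together with $\|W\|\le4\varepsilon/\gamma$. Appendix A gives the complete proof, including this bound.

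## 4 Theoretical Analysis

### 4.1 An Illustrative Example

The mechanism is visible in two dimensions. Take $k=1$ and $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $1>\lambda_1>\lambda_2>0$. Form $M$ by placing a small number $t$ in both off-diagonal positions. Then

$$M-QMQ=\begin{pmatrix}\lambda_1&t\\t&0\end{pmatrix},\qquad
M_1=\begin{pmatrix}\lambda_1&t\lambda_1/\gamma\\t\lambda_1/\gamma&0\end{pmatrix}+O(t^2).$$

**Insights.** Truncation is close to erasing the lower-right block. The first-order discrepancy is $t\lambda_2/\gamma=t/(\mathcal G_1-1)$, so the first term in Lemma 3.1 has the correct order.

### 4.2 Main Theory

We first expand the Gram matrix, then express the improvement exactly in terms of that matrix, and finally substitute. Errors are measured by

$$\rho=\frac{\delta\lambda_{k+1}}{\gamma}+\frac{\delta^2}{\gamma^2}
=\frac{\delta}{\mathcal G_k-1}+\frac{\delta^2}{\gamma^2}.$$

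#### 4.2.1 Learned Representations to First Order

Inserting Lemma 3.1 into (1) gives the following expansion, proved in Appendix B.1.

**Lemma 4.1.** *For $0\le\delta\le1$, with an absolute implied constant,*

$$K(\delta)=A_k+\delta B+O(\rho),\qquad B=\ell\ell^\top-Q\ell\ell^\top Q-LA_k-A_kL.$$

#### 4.2.2 Evaluation Target

We use the matrix form of the measure from [10]. Let $H$ be the orthogonal projector that averages coordinates within each class, and let $J=\frac1N\mathbf 1\mathbf 1^\top$. For $i\in\pi$, the $i$th rows of $(I-H)Z$ and $(H-J)Z$ are $(z_i-\mu_\pi)^\top$ and $(\mu_\pi-\mu_\Pi)^\top$. Since $HJ=JH=J$, both $I-H$ and $H-J$ are orthogonal projectors. Hence

$$\mathcal M_{\rm intra}(Z)=\operatorname{Tr}\big((I-H)ZZ^\top\big),\qquad
\mathcal M_{\rm inter}(Z)=\operatorname{Tr}\big((H-J)ZZ^\top\big).$$

As in [10], define

$$\eta_1=\frac1{\mathcal M_{\rm inter}(Z(0))},\qquad \eta_2=\mathcal M_{kms}(Z(0)),\qquad \Upsilon=\eta_2(H-J)-(I-H).$$

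Putting $\eta_2-\mathcal M_{kms}(Z(\delta))$ over a common denominator gives

$$\Delta_{kms}(\delta)=\frac{\operatorname{Tr}\big(\Upsilon K(\delta)\big)}{\operatorname{Tr}\big((H-J)K(\delta)\big)},
\qquad\text{and at }\delta=0,\quad \operatorname{Tr}(\Upsilon A_k)=0. \tag{2}$$

The signs of $\Upsilon$ record the classes. For distinct $x,x'$ in the same class $\pi$, we have $\Upsilon_{xx'}=(1+\eta_2)/|\pi|-\eta_2/N>0$. For $x,x'$ in different classes, $\Upsilon_{xx'}=-\eta_2/N$, which is negative unless the initial measure is already zero. Diagonal entries carry an additional $-1$, so the sign description in [10] should be read off the diagonal.

#### 4.2.3 Perturbation in Clustering Performance

Substituting Lemma 4.1 into (2) yields the theorem. The proof is in Appendix B.2.

> **Theorem 4.2 (Main result).** There is $c\in(0,1]$ such that, for $0\le\delta\le c\gamma$, the improvement is well defined and
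>
> $$\Delta_{kms}(\delta)=\delta\eta_1\operatorname{Tr}\Big(\Upsilon\big(P\ell\ell^\top(I+Q)-2A_k\operatorname{diag}(\ell)\big)\Big)+O(\rho).$$
>
> Both $c$ and the implied constant depend only on $k$, $\eta_1$ and $\eta_2$.

**Recovering the original statement.** Since $\delta\le\gamma$ and $\lambda_k\le1$, we have $\delta\lambda_{k+1}/\gamma\le\lambda_{k+1}\le1/\mathcal G_k$. Therefore

$$\rho\le\frac1{\mathcal G_k}+\frac{\delta^2}{\gamma^2}.$$

This gives the remainder $O(1/\mathcal G_k+\delta^2)$ of [10, Theorem 4.2] for every $\mathcal G_k>1$. There, the term $O(\delta^2)$ is a Taylor remainder as $\delta\to0$ for a fixed graph, with an unspecified constant depending on that graph. When $\mathcal G_k\ge2$, the first term of $\rho$ is at most $2\delta/\mathcal G_k$. So we also retain the extra factor $\delta$ that the derivative computation in [10] provides.

The class-wise consequence [10, Theorem 4.3] follows as well. We state it with its remainder and prove it in Appendix B.3.

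> **Theorem 4.3 (Class-wise result).** In the setting of Theorem 4.2, suppose that $P\ell=\ell$ and that $\ell$ takes a constant value $\ell_\pi$ on each class $\pi$. Then
>
> $$\Delta_{kms}(\delta)\ge\delta\eta_1\eta_2\sum_{\pi\in\Pi}|\pi|\,\ell_\pi\Delta_\pi-O(\rho),$$
>
> where, with features taken from $Z(0)$,
>
> $$\Delta_\pi=\Big(\ell_\pi-\frac1N\Big)-2\Big(1-\frac{|\pi|}N\Big)\Big(\mathbb E_{i,j\in\pi}\,z_i^\top z_j-\mathbb E_{i\in\pi,\,j\notin\pi}\,z_i^\top z_j\Big).$$

**Implications.** The proof explains each part of the main formula. The term $P\ell\ell^\top(I+Q)$ comes from the new edges $\ell\ell^\top$ with their discarded block $Q\ell\ell^\top Q$ erased. The factor $2$ in $-2A_k\operatorname{diag}(\ell)$ appears because the degrees are used twice: to normalize the graph and to rescale the features.

## 5 Broader Impact

Lemma 3.1 uses neither the graph structure nor the rank of the perturbation. It can therefore be applied to other representations obtained by truncating a positive semidefinite matrix. Appendix C records two immediate extensions, to several labeled classes and to unequal degrees.

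## 6 Related Work

**Spectral theory of open-world learning.** The learning problem is due to Cao et al. [1]. HaoChen et al. [5] connected contrastive learning to factorization of the augmentation graph, and Sun et al. [9] incorporated labels for novel class discovery. The closest work is [10]. The model, the trace form of the measure, the matrix $\Upsilon$ and the leading terms in Theorems 4.2 and 4.3 are all theirs. Their proof, the only earlier one we know, uses the eigenvalue and projector derivatives presented in [4]. Our contribution is a different proof and the explicit form of the remainder.

**Perturbation of low-rank approximations.** The map $X\mapsto X-QXQ$ is the familiar projection onto the tangent space of the rank-$k$ matrices. Feppon and Lermusiaux [3] compute the derivative of the truncated SVD from the curvature of that manifold. Vu, Chunikhina and Raich [11, Theorem 1] derive it from singular-subspace expansions, as the tangent projection plus a double sum. Quoting either formula would shorten the proof in [10], but would move its main computation into the citation. Quantitative remainders around a matrix of rank exactly $k$ appear in [11] and in [8, Lemma 3.1]. Lemma 3.1 above is an estimate of the same kind that allows a nonzero tail, and its proof needs no derivative formula.

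**Fixed subspaces and their stability.** Hu et al. [7, Theorem 4.2] also freeze the discarded subspaces, in order to approximate the Frobenius norm of the tail in model compression. We use that approximation for the tail matrix itself. Our bound on $\|Q-Q'\|$ is a form of the Davis–Kahan theorem [2] that involves only the unperturbed gap, as in Yu, Wang and Samworth [12]. We include its standard short proof.

## 7 Conclusion

We have shown that the first-order effect of labels on spectral clustering follows from one algebraic identity and an elementary bound on the movement of a subspace. Two limitations are shared with the original theorem:

- The result is local in the label weight, and does not describe weights large enough to exchange retained and discarded eigenvectors.
- The displayed term approximates the true first-order change. The error bound is most useful when $\mathcal G_k$ is large.

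# Appendix

## A Technical Details of Truncation with a Fixed Subspace

*Proof of Lemma 3.1.* Let $\lambda_i'$, $P'$ and $Q'$ be the analogues for $M$ of $\lambda_i$, $P$ and $Q$, with ties broken as in $M_k$. Weyl's inequality [6, Section 4.3] states that $|\lambda_i'-\lambda_i|\le\varepsilon$ for every $i$.

We have $\|Av\|\ge\lambda_k\|v\|$ on the range of $P$, and $\|MQ'\|=\lambda'_{k+1}$. Since each matrix commutes with its own spectral projectors,

$$\lambda_k\|PQ'\|\le\|PAQ'\|\le\|PMQ'\|+\varepsilon\le\lambda'_{k+1}\|PQ'\|+\varepsilon.$$

Exchanging $A$ and $M$ gives $\lambda'_k\|P'Q\|\le\lambda_{k+1}\|P'Q\|+\varepsilon$. Both projector products have norm at most $1$, so replacing each primed eigenvalue by the unprimed one costs at most another $\varepsilon$. Thus $\|PQ'\|$ and $\|P'Q\|$ are at most $2\varepsilon/\gamma$, and

$$W=Q-Q'=QP'-PQ'\qquad\text{satisfies}\qquad\|W\|\le4\varepsilon/\gamma.$$

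Since $M_k=M-Q'MQ'$ and $Q=Q'+W$,

$$M_k-(M-QMQ)=WMQ'+Q'MW+WMW.$$

The right side has norm at most $2(\lambda_{k+1}+\varepsilon)\|W\|+\|W\|^2$. Insert the bound on $\|W\|$ and use $\gamma\le1$. ∎

## B Technical Details for Main Theory

### B.1 Proof of Lemma 4.1

The matrices $A$, $S$, $L$ and $\ell\ell^\top$ have norm at most $1$. The diagonal matrix $S$ equals $I-\frac\delta2L+O(\delta^2)$. Hence

$$M=A+\delta\ell\ell^\top-\tfrac\delta2(LA+AL)+O(\delta^2).$$

In particular $\|M-A\|=O(\delta)$, so Lemma 3.1 gives $M_k=M-QMQ+O(\rho)$.

Replacing $LA+AL$ by $LA_k+A_kL$ in the display costs at most $\delta\|A-A_k\|=\delta\lambda_{k+1}\le\rho$. The linear map $X\mapsto X-QXQ$ at most doubles norms and sends $A$ to $A_k$. It fixes $LA_k+A_kL$, because $A_kQ=QA_k=0$. Therefore

$$M_k=A_k+\delta\big(\ell\ell^\top-Q\ell\ell^\top Q\big)-\tfrac\delta2(LA_k+A_kL)+O(\rho).$$

Multiplying on both sides by $S$ contributes a second $-\frac\delta2(LA_k+A_kL)$, up to $O(\rho)$. By (1), $K(\delta)=A_k+\delta B+O(\rho)$. ∎

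### B.2 Proof of Theorem 4.2

Here constants may depend on $k$, $\eta_1$ and $\eta_2$. Let $\delta\le\gamma$, so that $\rho\le2\delta/\gamma$. We take traces in Lemma 4.1 using $|\operatorname{Tr}(XY)|\le\operatorname{rank}(Y)\|X\|\|Y\|$. No factor of $N$ appears, since $K(\delta)$, $A_k$ and $B$ have rank at most $2k+2$, while $\|B\|\le4$ and $\|\Upsilon\|\le1+\eta_2$. The numerator and denominator in (2) become

$$\operatorname{Tr}\big(\Upsilon K(\delta)\big)=\delta\operatorname{Tr}(\Upsilon B)+O(\rho),\qquad
\operatorname{Tr}\big((H-J)K(\delta)\big)=\eta_1^{-1}+O(\delta/\gamma).$$

For $\delta\le c\gamma$ with $c$ small enough, the denominator is at least $1/(2\eta_1)$, and its reciprocal is $\eta_1+O(\delta/\gamma)$. As $\delta^2/\gamma\le\rho$,

$$\Delta_{kms}(\delta)=\delta\eta_1\operatorname{Tr}(\Upsilon B)+O(\rho).$$

Finally, $\Upsilon$, $L$ and $A_k$ are symmetric. So $\operatorname{Tr}(\Upsilon LA_k)=\operatorname{Tr}(\Upsilon A_kL)$, and the rest of $\operatorname{Tr}(\Upsilon B)$ is a difference of squares:

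$$\ell^\top\Upsilon\ell-(Q\ell)^\top\Upsilon(Q\ell)=(\ell+Q\ell)^\top\Upsilon(\ell-Q\ell)=\operatorname{Tr}\big(\Upsilon P\ell\ell^\top(I+Q)\big).\qquad∎$$

### B.3 Proof of Theorem 4.3

Since $Q\ell=0$, the trace in Theorem 4.2 is $\ell^\top\Upsilon\ell-2\operatorname{Tr}(\Upsilon A_kL)$. From $H\ell=\ell$ and $\sum_\pi|\pi|\ell_\pi=1$,

$$\ell^\top\Upsilon\ell=\eta_2\Big(\|\ell\|^2-\frac1N\Big)=\eta_2\sum_\pi|\pi|\,\ell_\pi\Big(\ell_\pi-\frac1N\Big).$$

Write $Z=Z(0)$, so that $A_k=ZZ^\top$. For $i\in\pi$, the $i$th row of $\Upsilon Z$ is the transpose of $\eta_2(\mu_\pi-\mu_\Pi)-(z_i-\mu_\pi)$. Thus

$$\operatorname{Tr}(\Upsilon A_kL)=\sum_\pi\ell_\pi\Big(\eta_2|\pi|\,\mu_\pi^\top(\mu_\pi-\mu_\Pi)-\sum_{i\in\pi}\|z_i-\mu_\pi\|^2\Big)
\le\eta_2\sum_\pi|\pi|\,\ell_\pi\,\mu_\pi^\top(\mu_\pi-\mu_\Pi).$$

Substituting $\mu_\pi-\mu_\Pi=(1-|\pi|/N)(\mu_\pi-\mathbb E_{j\notin\pi}z_j)$ completes the proof. ∎

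## C Analysis of Other Graphs

**Several labeled classes.** Suppose there are $r$ labeled classes, with probability vectors $\ell^{(1)},\dots,\ell^{(r)}$. Replace $\ell\ell^\top$ by $\sum_j\ell^{(j)}\ell^{(j)\top}$ and $L$ by $\sum_j\operatorname{diag}(\ell^{(j)})$. Both have norm at most $r$, and the first has rank at most $r$. Appendices B.1 and B.2 then apply with constants that also depend on $r$, using the final difference of squares once for each $j$.

**Unequal degrees.** Suppose $A$ has a positive degree matrix $D$, and write $\widehat X=D^{-1/2}XD^{-1/2}$. With $S=(I+\delta\widehat L)^{-1/2}$, the normalized adjacency and Gram matrices are

$$M=S\big(\widehat A+\delta\,\widehat{\ell\ell^\top}\big)S,\qquad K(\delta)=D^{-1/2}SM_kSD^{-1/2}.$$

Appendix B.1 applies to $SM_kS$. In (2), the outer factors $D^{-1/2}$ move onto $\Upsilon$ and $H-J$. Hence Theorem 4.2 holds with $A$, $\ell\ell^\top$, $L$ and $\Upsilon$ replaced by their hatted versions, and with all spectral quantities taken from $\widehat A$. The constants then also depend on the minimum degree.
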